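# THE ANALYTIC SOLUTIONS OF A CONTRACTIVE FUNCTIONAL EQUATION AND APPLICATION TO NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després and Ancellin showed that every univariate polynomial solves a contractive functional equation with piecewise linear data. We prove the converse and extend both statements to splines: a continuous piecewise analytic function solves such an equation if and only if it is piecewise polynomial. The number of inner maps, their slopes and their overlaps are arbitrary, and the equation may be nonlinear. This determines which piecewise analytic functions the associated recursive Neural Networks can reach by increasing their depth.

2020 *Mathematics Subject Classification.* 39B22, 41A15, 65Q20, 68T07.

*Keywords.* Functional equation, rigidity, splines, refinable functions, Neural Networks.

## 1. Introduction

The function $H(x)=x(1-x)$ satisfies $H=\frac14 g+\frac14H\circ g$, where $g$ is the hat function. Iterating this identity gives ReLU networks which converge exponentially with the depth, and much of the approximation theory of deep networks rests on it [13, 3]. Després and Ancellin [6] found that every polynomial satisfies a similar identity $H=e_0+\sum\beta_iH\circ e_i$, with piecewise linear $e_i$ and $\sum|\beta_i|<1$. A training algorithm is built on it in [5].

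The case of piecewise polynomials is left as a question in [6]. Behind it lies the question of the scope of the method. The exponential, the powers, the logarithm and $\log\Gamma$ all satisfy linear functional equations with affine arguments. One could hope that sufficiently many maps give a contractive equation for one of them, or for some other analytic function. We settle this with three results: a) every piecewise analytic solution is piecewise polynomial, even if the sum is replaced by an arbitrary contractive ReLU network, b) every continuous piecewise polynomial solves an equation of exactly the form in [6], and c) under a finite orbit condition on the maps, every $C^\infty$ solution of the linear equation is a polynomial.

The closest earlier results concern a single map or a single dilation. He, Li and Xu [8] proved quadratic rigidity for series of iterates of the hat function. Huang and Zhang [9] proved that a $C^3$ solution of $H=\alpha\varphi+\beta H\circ\varphi$, with $|\beta|<1$ and one piecewise linear map $\varphi$, has degree at most two. It is also known that nonzero compactly supported solutions of two-scale equations are not $C^\infty$ [4], that the piecewise smooth ones are splines in the dyadic case [12], and that the smooth functions computed by the level automata of [2] are polynomials.

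With several arbitrary maps, the terms of largest slope may cancel, so differentiating the equation gives no estimate. Moreover the breakpoints generally have infinite orbits, so there is no reduction to a finite matrix. To our knowledge no converse was known in this situation. Our proof follows the treatment of linear systems as modules, which goes back to Malgrange [10]. It uses a ring of operators of the kind introduced for delay equations in [7].

## 2. The solutions of the contractive functional equation

Let $I=[0,1]$. A *spline* is a continuous function on $I$ which is polynomial on each interval of a finite subdivision, with arbitrary real knots. It is *piecewise linear* if its pieces are affine. A function is *piecewise analytic* if it is continuous on $I$ and real analytic outside a finite set. Nothing more is required at the exceptional points, so $\sqrt x$ and $x\sin(1/x)$ qualify.

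For $h=1/m$, the intervals $[jh,(j+1)h]\subset I$ are called cells. As in [6], $V_h$ is the space of continuous functions which are affine on each cell. Its subset $F_h$ consists of those with values in $I$, and $E_h\subset F_h$ of those which vary on exactly one cell.

**Problem 1.** *Given $H\in C^0(I)$, find a spline $e_0$, piecewise linear maps $e_1,\dots,e_r:I\to I$ and a continuous function $\mathcal N:\mathbb R\times\mathbb R^r\to\mathbb R$ with finitely many affine pieces, such that*

$$H(x)=e_0(x)+\mathcal N\big(x,H(e_1(x)),\dots,H(e_r(x))\big),\qquad x\in I,\tag{2.1}$$

*and*

$$|\mathcal N(x,y)-\mathcal N(x,y')|\le K\max_i|y_i-y_i'|,\qquad K<1.\tag{2.2}$$

The linear case is

$$H=e_0+\sum_{i=1}^r\beta_i\,H\circ e_i,\qquad K=\sum_{i=1}^r|\beta_i|<1.\tag{2.3}$$

The problem of [6] is (2.3) with $e_0\in V_h$ and $e_1,\dots,e_r\in E_h$.

An example shows that, in contrast with [9], no finite degree of smoothness forces rigidity. Let $H\in C^N(I)$ be an $N$-fold primitive of the Cantor function, $N\ge1$. Take $e_1(x)=\min(3x,1)$, $e_2(x)=\max(3x-2,0)$ and $\beta_1=\beta_2=3^{-N}/2$. Differentiating $N$ times shows that (2.3) holds with a spline $e_0$ of degree at most $N$ and knots $1/3$, $2/3$.

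One can even replace this $e_0$ by an element of $V_h$. Indeed $H$ is a polynomial of exact degree $N$ on $[1/3,2/3]$. So, for distinct $c_0,\dots,c_N\in[1/3,1/2]$, the functions $H(c_i+y/6)$ form a basis of the polynomials of degree at most $N$ in $y\in I$. Let $3$ divide $m$. On each cell, $e_0$ is an affine function plus a combination of these functions of $y=x/h-j$, with coefficients $O(h^2)$. Including these terms in the sum adds only $O(h)$ to $K$.

Our main result is the following.

**Theorem 2.1.** *For a piecewise analytic function $H$, the following are equivalent.*

1. *Problem 1 has a solution.*
2. *$H$ is a spline.*
3. *For all large $m$, $H$ satisfies (2.3) with $e_0\in V_h$ and $e_1,\dots,e_r\in E_h$.*

*In particular, a solution of (2.1)–(2.2) which is analytic on $(0,1)$ is a polynomial.*

We say that $e_1,\dots,e_r$ are *of finite type* if there is a finite set $F\subset I$, containing $0$ and $1$, such that each $e_i$ maps $F$ and its own breakpoints into $F$. This holds when the slopes are integers and the breakpoints and nodal values are rational, as in the numerical tests of [6]. It also holds, with arbitrary slopes, when all nodal values are $0$ or $1$.

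**Theorem 2.2.** *If the maps are of finite type, a solution $H\in C^\infty(I)$ of (2.3) is a polynomial.*

The proof of Theorem 2.1 goes through a problem in which contraction plays no role.

**Problem 2.** *Given polynomials $p_\mu$, indices $k(\mu,\nu)\in\{1,\dots,n\}$ and real numbers $a_{\mu\nu}\ne0$, $b_{\mu\nu}$, $c_{\mu\nu}$, all in finite number, find $f=(f_1,\dots,f_n)$ such that for every $\mu$*

$$(L_\mu f)(x):=\sum_\nu c_{\mu\nu}\,f_{k(\mu,\nu)}(a_{\mu\nu}x+b_{\mu\nu})=p_\mu(x).\tag{2.4}$$

We call $f$ a *local analytic solution* if each $f_k$ is analytic on an open interval $U_k$, and each equation holds on some nonempty open interval $J_\mu$ where all its terms are defined. The intervals $J_\mu$ are unrelated to each other.

**Lemma 2.1.** *Let $H$ be piecewise analytic and satisfy (2.1)–(2.2). Let $U_1,\dots,U_n$ be disjoint open intervals of analyticity which cover $I$ up to a finite set. Then $I$ is covered, up to a finite set, by finitely many open intervals $J_\mu$ on which*

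$$H(x)-\sum_{i\in\Lambda_\mu}\beta_{\mu i}H(e_i(x))=p_\mu(x),\qquad \sum_{i\in\Lambda_\mu}|\beta_{\mu i}|\le K.\tag{2.5}$$

*Here $p_\mu$ is a polynomial and $J_\mu$ lies in one of the $U_k$. For $i\in\Lambda_\mu$, the map $e_i$ is affine and nonconstant on $J_\mu$ and sends it into one of the $U_k$.*

*Proof.* Remove from $I$ the endpoints of the $U_k$, the knots of all the $e_i$, and the points which a nonconstant piece of some $e_i$, $i\ge1$, sends to one of these endpoints. Finitely many open intervals $J_\mu$ remain. On each of them $H$, $e_0$ and all $H\circ e_i$ are analytic.

At every point, $\mathcal N$ agrees with one of the finitely many affine functions $\alpha+\gamma x+\sum\beta_iy_i$ with which it agrees on an open set. By (2.2) these satisfy $\sum|\beta_i|\le K$. So $J_\mu$ is covered by finitely many relatively closed sets, on each of which (2.1) holds with one affine function in place of $\mathcal N$. One of these sets contains an interval, and the corresponding identity extends to $J_\mu$ by analyticity. Moving the terms with constant $e_i$ to the right-hand side gives (2.5). □

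The restrictions $f_k=H|_{U_k}$ therefore form a local analytic solution of a system (2.4). The key step is an alternative for such systems.

**Proposition 2.1.** *If (2.4) has a local analytic solution, then at least one of the following holds.*

*(a) There is a vector of polynomials $q$ with $L_\mu q=p_\mu$ on $\mathbb R$ for all $\mu$.*

*(b) There is a nonzero vector of polynomials $q$ with $L_\mu q=0$ on $\mathbb R$ for all $\mu$.*

Case (b) cannot be omitted. The equation $f(2x)-f(x)=\log2$ is solved by the logarithm and by no polynomial, and the constants solve its homogeneous version.

The equations (2.4) cannot be combined directly, since they hold on different intervals. We first build a space in which they all hold at once. Write $\mathcal P=\mathbb R[x]$, $\partial=d/dx$, $T_bf(x)=f(x+b)$ and $S_af(x)=f(ax)$ for $a\neq0$.

**Lemma 2.2.** *There is a vector space $\mathcal E$, on which $\partial$, $T_b$ and $S_a$ act with their usual composition rules, with the following properties.*

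1. *Every function $f$ analytic on a nonempty open interval has a class $\bar f\in\mathcal E$. The class is unchanged by restriction to a subinterval, and is compatible with linear combinations and with the three operations.*
2. *The map $p\mapsto\bar p$ is injective on $\mathcal P$.*
3. *The operator $\partial$ is surjective on $\mathcal E$, and its kernel consists of the constants.*

*Proof.* Let $\mathcal G$ be the direct sum, over $x\in\mathbb R$, of the spaces of real analytic germs at $x$. Let $\mathcal W$ be the space of functions on $\mathbb R$, defined up to finitely many points, which on each interval of some finite subdivision agree with a function analytic near its closure. For $w\in\mathcal W$, let $w_{x+}$ and $w_{x-}$ be the germs at $x$ of the pieces to the right and to the left of $x$. Define the jump

$$[w]=\sum_x(w_{x+}-w_{x-})\in\mathcal G.$$

Let $\mathcal W_c\subset\mathcal W$ consist of the functions with bounded support, and set $\mathcal E=\mathcal G/[\mathcal W_c]$. (This is a concrete form of compactly supported cohomology, but no sheaf theory is needed.)

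Differentiation and affine substitutions act on $\mathcal G$. They preserve $[\mathcal W_c]$, since $\partial[w]=[w']$ and $[w]\circ g=\pm[w\circ g]$ for an invertible affine map $g$. So they act on $\mathcal E$. If $f$ is analytic near $[x,y]$, its germs satisfy $f_x-f_y=[f\mathbf 1_{(x,y)}]$. Hence all germs of $f$ have the same class, which gives 1.

Suppose that $w\in\mathcal W_c$ has no jump except possibly at one point. On each side of this point, $w$ is analytic and vanishes far away. So $w=0$ and $[w]=0$. Thus a nonzero germ has a nonzero class, which gives 2.

Every germ has a primitive, so $\partial$ is surjective. Finally let $u\in\mathcal G$ satisfy $\partial u=[w]$ with $w\in\mathcal W_c$. Take a piecewise primitive $W$ of $w$ which vanishes near $-\infty$. Every component of $[W]-u$ is a constant germ. Adjusting the integration constants from left to right, we obtain $[W]=u$. Near $+\infty$, $W$ equals a constant $c$. Then $W-c\mathbf 1_{(0,\infty)}\in\mathcal W_c$, so $u$ has the class of $c$. □

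We identify $\mathcal P$ with its image in $\mathcal E$. By 3, the kernel of $\partial^k$ consists of the polynomials of degree less than $k$.

Let $\mathcal R$ be the ring of finite sums $G(\lambda)=\sum_b g_b(\lambda)e^{b\lambda}$, with $b\in\mathbb R$ and $g_b\in\mathbb R[\lambda,\lambda^{-1}]$, which have no pole at $0$. For example $(e^\lambda-1)/\lambda\in\mathcal R$.

**Lemma 2.3.** *The ring $\mathcal R$ acts on $\mathcal E$, with $\lambda$ acting as $\partial$ and $e^{b\lambda}$ as $T_b$. On $\mathcal P$, each $G$ acts by its Taylor series in $\partial$. Moreover*

$$S_a\,G(\lambda)=G(\lambda/a)\,S_a.\tag{2.6}$$

*Proof.* The coefficients $g_b$ are determined by $G$. If they are polynomials, let $G$ act as $\sum_b g_b(\partial)T_b$. For such $G$ the claims follow from the composition rules and Taylor's formula.

In general choose $k$ such that $\widetilde G=\lambda^kG$ has polynomial coefficients. For $u\in\mathcal E$, choose $v$ with $\partial^kv=u$ and set $Gu=\widetilde Gv$. Two choices of $v$ differ by a polynomial of degree less than $k$. This polynomial is killed by $\widetilde G$, which vanishes to order at least $k$ at $0$. Increasing $k$ does not change $Gu$ either. So $Gu$ is well defined and bilinear, and it is given by the Taylor series on $\mathcal P$.

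For two elements $G_1,G_2$, take $v$ with $\partial^{k_1+k_2}v=u$. Then $G_2u=\partial^{k_1}\widetilde G_2v$, so $G_1(G_2u)=\widetilde G_1\widetilde G_2v=(G_1G_2)u$. Finally, (2.6) follows from the same identity for $\widetilde G$, because $\partial^kv=u$ implies $\partial^k(a^{-k}S_av)=S_au$. □

Let $\mathcal V$ be the ring of quotients $G_1/G_2$, with $G_1,G_2\in\mathcal R$ and $G_2(0)\ne0$. If $G\in\mathcal R$ vanishes at $0$, then $G/\lambda\in\mathcal R$. So every nonzero element of $\mathcal V$ is a power of $\lambda$ times a unit. Hence $\mathcal V$ is a principal ideal domain, and $1,\lambda,\dots,\lambda^{j-1}$ is a basis of $\mathcal V/\lambda^j\mathcal V$ over $\mathbb R$.

Let $A\simeq\mathbb Z^s\times\{\pm1\}$ be the multiplicative group generated by $-1$ and the slopes $a_{\mu\nu}$. Define the ring

$$\mathcal D=\bigoplus_{a\in A}\mathcal V\,S_a,$$

with the product given by (2.6) and $S_aS_{a'}=S_{aa'}$. It acts on $\mathcal P$ without increasing degrees, the elements of $\mathcal V$ acting by their Taylor series.

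We use the Hilbert basis theorem in the following form [11, §1.4]: if $R$ is left Noetherian and $\sigma$ is an automorphism of $R$, the skew Laurent ring $R[X,X^{-1};\sigma]$ is left Noetherian. Applied $s$ times, it shows that $\bigoplus_{a>0}\mathcal VS_a$ is left Noetherian. The ring $\mathcal D$ is generated by $1$ and $S_{-1}$ as a left module over this subring, so $\mathcal D$ is left Noetherian too.

Since $f(ax+b)=(T_{b/a}S_af)(x)$, each $L_\mu$ is a row in $\mathcal D^n$. Let $Z=\sum_\mu\mathcal DL_\mu\subset\mathcal D^n$.

**Lemma 2.4.** *If (2.4) has a local analytic solution, there is a $\mathcal D$-linear map $\varphi:Z\to\mathcal P$ with $\varphi(L_\mu)=p_\mu$. For some $j\geq1$, it vanishes on $Z\cap\lambda^j\mathcal D^n$.*

*Proof.* We must show that $\sum P_\mu L_\mu=0$, with $P_\mu\in\mathcal D$, implies $\sum P_\mu p_\mu=0$. Choose a common denominator $G\in\mathcal R$, with $G(0)\ne0$, such that all $GP_\mu$ belong to $\bigoplus_a\mathcal RS_a$. This subring contains the entries of the $L_\mu$, and acts on $\mathcal E$ by Lemma 2.3. Taking classes in (2.4) gives $L_\mu\bar f=p_\mu$ in $\mathcal E$ for every $\mu$. Therefore

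$$G\sum_\mu P_\mu p_\mu=\Big(\sum_\mu GP_\mu L_\mu\Big)\bar f=0.$$

By Lemma 2.2 the left-hand side is the zero polynomial. Since $G$ is invertible on $\mathcal P$, the map $\varphi$ is well defined.

Set $Z_k=\{z\in\mathcal D^n:\lambda^kz\in Z\}$. These are left submodules because $\lambda S_a=aS_a\lambda$. They increase with $k$, so $Z_k=Z_{k_0}$ for all $k\ge k_0$, for some $k_0$. Take $d\geq1$ larger than the degrees of all $p_\mu$, so that $\partial^d$ kills $\varphi(Z)$, and put $j=k_0+d$. If $\lambda^jz\in Z$, then $\lambda^{k_0}z\in Z$ and

$$\varphi(\lambda^jz)=\partial^d\varphi(\lambda^{k_0}z)=0.\qquad\square$$

*Proof of Proposition 2.1.* Take $j$ from Lemma 2.4. Let $M=\mathcal D^n/\lambda^j\mathcal D^n$, and let $\bar Z$ be the image of $Z$ in $M$. Let $B$ be the commutative ring of real linear combinations of the $S_a$, $a\in A$. Let $\mathfrak m\subset B$ be the ideal generated by all $S_a-1$. If $\epsilon_1,\dots,\epsilon_n$ are the unit rows, then $M$ is a free $B$-module with the finite basis $\lambda^i\epsilon_k$, where $0\le i<j$ and $1\le k\le n$.

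Call a real linear form $\ell$ *invariant* if $\ell(S_az)=\ell(z)$ for all $a\in A$ and all $z$. A vector $q$ of polynomials of degree less than $j$ defines an invariant form on $M$ by

$$\ell_q(z)=(zq)(0),\qquad\text{so that}\qquad\ell_q(S_a\lambda^i\epsilon_k)=q_k^{(i)}(0).$$

The second formula shows that every invariant form on $M$ is some $\ell_q$. By Lemma 2.4, $\ell_0(z)=\varphi(z)(0)$ is a well-defined invariant form on $\bar Z$.

Suppose first that $\mathfrak mM+\bar Z\ne M$. Then some nonzero linear form vanishes on $\mathfrak mM+\bar Z$. It is invariant, so it equals $\ell_q$ with $q\ne0$. For all $i\ge0$ we get $(L_\mu q)^{(i)}(0)=\ell_q(\lambda^iL_\mu)=0$. This is (b).

Otherwise the finitely generated $B$-module $M/\bar Z$ equals $\mathfrak m(M/\bar Z)$. By Nakayama's lemma [1, Corollary 2.5], it is killed by some $\theta\in1+\mathfrak m$. Thus $\theta M\subset\bar Z$, and we can define $\ell(z)=\ell_0(\theta z)$ on all of $M$. This form is invariant because $B$ is commutative. It agrees with $\ell_0$ on $\bar Z$ because $\ell_0$ kills $\mathfrak m\bar Z$. Writing $\ell=\ell_q$, we obtain

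$$(L_\mu q)^{(i)}(0)=\ell_0(\lambda^iL_\mu)=p_\mu^{(i)}(0),\qquad i\ge0.$$

This is (a). □

The other direction uses only dilations.

**Lemma 2.5.** *Let $H$ be a spline of degree at most $d$, with $d\ge2$. For all large $m$ it satisfies (2.3) with $e_0\in V_h$, $e_1,\dots,e_r\in E_h$, $r=dm$ and $K=O(1/m)$.*

*Proof.* Let $\delta$ be the smallest distance between two knots, counting $0$ and $1$ as knots. Put $a=\delta m/(4d)$ and assume $a\ge1$. We choose a centre $c$ in each cell $J$.

If a knot lies in the interior of $J$, take it as $c$ and set $\eta=1$. Otherwise $J$ lies in one polynomial piece. In that case take for $c$ the left endpoint of $J$ if this piece extends at least $\delta/2$ to its right, and the right endpoint if not. Set $\eta=0$.

For $1\le i\le d$, define $e_{J,i}(x)=c+ia(x-c)$ on $J$, and extend it continuously by constants. It stays within $\delta/4$ of $c$. So its values lie in the two pieces adjacent to $c$ when $\eta=1$, and in the piece containing $J$ when $\eta=0$. In particular $e_{J,i}\in E_h$. For all the arguments concerned,

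$$H(c+t)=H(c)+\sum_{j=1}^du_j(t),$$

where $u_j$ is positively homogeneous of degree $j$, and $u_1$ is linear if $\eta=0$.

Define the $\beta_{J,i}$ by the Vandermonde system

$$\sum_{i=1}^d\beta_{J,i}\,i=\eta a^{-1},\qquad\sum_{i=1}^d\beta_{J,i}\,i^j=a^{-j}\quad(2\le j\le d).$$

On $J$, the function $H-\sum_i\beta_{J,i}H\circ e_{J,i}$ is a constant plus $(1-\eta)u_1(x-c)$, so it is affine. The terms attached to other cells are constant on $J$. Hence $e_0=H-\sum_{J,i}\beta_{J,i}H\circ e_{J,i}$ belongs to $V_h$.

The matrix of the system does not depend on $m$. So the coefficients are $O(1/m)$ for the boundedly many cells with $\eta=1$, and $O(1/m^2)$ for the others. This gives $K=O(1/m)$. □

*Proof of Theorem 2.1.* Lemma 2.5 gives 2 ⇒ 3, and 3 ⇒ 1 is immediate.

Assume 1, and apply Proposition 2.1 to the system (2.5). Let $Q$ be the function equal to $q_k$ on $U_k$. Put $G=H-Q$ in case (a) and $G=Q$ in case (b). In both cases $G$ is bounded and continuous on $U=\bigcup U_k$, and

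$$G(x)=\sum_{i\in\Lambda_\mu}\beta_{\mu i}G(e_i(x)),\qquad x\in J_\mu.$$

The union of the $J_\mu$ is dense in $U$. So $\sup_U|G|\le K\sup_U|G|$, and $G=0$. This excludes case (b). In case (a) it says that $H=q_k$ on each $U_k$. □

For Theorem 2.2, the following fact replaces analytic continuation.

**Lemma 2.6.** *Let $\psi\in C^\infty(\mathbb R)$ be nonzero with compact support. The functions $\psi\circ g$, where $g$ ranges over the increasing affine maps, are linearly independent.*

*Proof.* We may assume that the leftmost point of the support is $0$. Suppose that $\sum c_g\,\psi\circ g=0$, with finitely many coefficients, all nonzero. Let $x_*$ be the smallest of the points $g^{-1}(0)$. At $x_*+t$, for small $t>0$, the identity reads

$$\sum_{g(x_*)=0}c_g\,\psi(a_gt)=0,$$

where the slopes $a_g>0$ are distinct. Let $\omega(t)=\max_{[0,t]}|\psi|$, which is positive for $t>0$. Isolating the largest slope gives $\omega(t)\le C\omega(\rho t)$ for $0<t\le t_0$, with some $C\ge1$ and $0<\rho<1$. Thus $\omega(\rho^kt_0)\ge C^{-k}\omega(t_0)$ for all $k$. This is impossible, since all derivatives of $\psi$ vanish at $0$. □

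*Proof of Theorem 2.2.* We proceed in three steps.

*Flatness on $F$.* Let $j\ge1$ exceed the degree of $e_0$. Differentiating (2.3) from one side at $x\in F$ gives

$$H^{(j)}(x)=\sum_{i:\,a_{i,x}\neq0}\beta_i\,a_{i,x}^j\,H^{(j)}(e_i(x)),$$

where $a_{i,x}$ is the one-sided slope. This is a square homogeneous system for $(H^{(j)}(x))_{x\in F}$. Fix the parity $\sigma\in\{0,1\}$ of $j$, and replace $a_{i,x}^j$ by $(\operatorname{sgn}a_{i,x})^\sigma|a_{i,x}|^t$. The determinant becomes a finite linear combination of real exponentials in $t$. It is nonzero at $t=0$ because $K<1$, so it is nonzero for all large $t$. Hence there is an even $j>\deg e_0$ such that all derivatives of $H$ of order at least $j$ vanish on $F$.

*A square system on the line.* Let $U_1,\dots,U_n$ be the components of $I\setminus F$. The functions $\psi_k=H^{(j)}\mathbf 1_{U_k}$ are $C^\infty$ on $\mathbb R$. By the finite type condition, each nonconstant affine piece of $e_i|_{U_k}$ has an image with endpoints in $F$. Differentiating (2.3) therefore expresses $\psi_k$, on all of $\mathbb R$, as a finite sum of terms $\beta_i|g'|^j\psi_l\circ g$. Here $g$ is affine, and for fixed $i$ and $k$ the intervals $g^{-1}(U_l)$ are disjoint subsets of $U_k$.

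Adjoin the reflections $\psi_{n+k}(x)=\psi_k(-x)$, with $U_{n+k}=-U_k$ and the reflected equations. All maps $g$ can then be taken increasing. We obtain $(\mathrm{Id}-\mathcal B)\psi=0$, where $\mathcal B$ is a $2n\times2n$ matrix. Its entries lie in the algebra $\mathcal A$ spanned by the substitutions $T_bS_a$, with $b\in\mathbb R$ and $a$ in a finitely generated group of positive numbers.

The rows of $\mathrm{Id}-\mathcal B$ are left linearly independent over $\mathcal A$. To see this, apply the automorphism $T_bS_a\mapsto a^{-j}T_bS_a$ of $\mathcal A$. It turns $\mathcal B$ into a matrix $\mathcal B_0$ without the factors $|g'|^j$. This matrix acts with norm at most $K$ on $X=\bigoplus_kL^\infty(U_k)$, with the maximum norm and with functions extended by zero. So $\mathrm{Id}-\mathcal B_0$ maps $X$ onto $X$, and a row $P$ with $P(\mathrm{Id}-\mathcal B_0)=0$ kills $X$. Finitely many distinct substitutions send the indicator of a suitable small interval of $U_k$ to functions with disjoint supports. Hence $P=0$.

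*Elimination.* Let $\mathcal K$ be the field of fractions of the ring spanned by the $e^{b\lambda}$. The algebra $\mathcal A$ lies in $\bigoplus_a\mathcal KS_a$, which is left Noetherian by the Hilbert basis theorem. Over a nonzero left Noetherian ring, any $2n+1$ rows of length $2n$ are dependent, since otherwise the free module of rank $2n$ would contain an infinite direct sum of nonzero submodules.

Apply this to $\epsilon_k$ and the rows of $\mathrm{Id}-\mathcal B$, and clear denominators. We get $P_0\epsilon_k=P(\mathrm{Id}-\mathcal B)$ with entries in $\mathcal A$, and $P_0\ne0$ by the previous step. Thus $P_0\psi_k=0$, and $\psi_k=0$ by Lemma 2.6. This holds for every $k$, so $H^{(j)}=0$. □

## 3. Application to Neural Networks

### 3.1. Recursive Neural Networks

Let $\mathcal N$ and $e_1,\dots,e_r:I\to I$ be ReLU networks of any size which satisfy (2.2). The iteration

$$H_0=0,\qquad H_{k+1}(x)=\mathcal N\big(x,H_k(e_1(x)),\dots,H_k(e_r(x))\big)\tag{3.1}$$

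defines a recursive ReLU network which uses the same weights at every level. By contraction, $H_k$ converges uniformly at the rate $K^k$. The networks of [6] have this form. Theorem 2.1 gives at once the following.

**Corollary 3.1.** *A piecewise analytic function is the limit of a network (3.1) if and only if it is a spline.*

So every continuous finite element function on $I$, of any order and on any mesh, is such a limit. None of $e^x$, $\sin x$, $1/(1+x)$, $\sqrt x$ and $\log\Gamma(1+x)$ is.

### 3.2. Accuracy after training

In the experiments of [6] the weights are trained anew at each depth. We show that this does not change the conclusion, even if the inner maps are trained too.

Fix $m$, $r$ and $0<K<1$. Consider all parameters

$$W=(e_0,e_1,\dots,e_r,\beta)\in V_h\times F_h^r\times\mathbb R^r,\qquad\sum|\beta_i|\le K.$$

Let $H_k(W)$ be the $k$-th iterate of (2.3) starting from zero, and let

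$$E(k)=\inf_W\|H_k(W)-H\|_{L^2(I)}.$$

**Theorem 3.1.** *Let $H$ be piecewise analytic.*

1. *If $H$ is a spline of degree at most $d$, with $d\ge2$, then $E(k)\le K^k\|H\|_{L^\infty(I)}$ for all $k$, provided $m$ is large enough and $r\ge dm$.*
2. *Otherwise $\liminf_{k\to\infty}E(k)>0$ for every choice of $m$, $r$ and $K$.*

*Proof.* The first claim follows from Lemma 2.5 and contraction.

For the second, let $H_\infty(W)$ be the solution of (2.3). Then

$$\|H_k(W)-H_\infty(W)\|_{L^\infty}\le\frac{K^k}{1-K}\|e_0\|_{L^\infty}.\tag{3.2}$$

Each $H_k(W)$ depends continuously on $W$ in the uniform norm, and hence so does $H_\infty(W)$. The latter is linear in $e_0$, and is a nonzero continuous function when $e_0\ne0$. The parameters with $\|e_0\|_{L^\infty}=1$ form a compact set. So there is $c>0$ such that

$$\|H_\infty(W)\|_{L^2}\ge c\|e_0\|_{L^\infty}\qquad\text{for all }W.$$

By (3.2) the same holds for $H_k(W)$, with $c/2$ in place of $c$, when $k$ is large.

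Suppose that $H_k(W_k)\to H$ in $L^2$ along a subsequence $k\to\infty$. Then the $W_k$ are bounded, and a further subsequence converges to some $W$. By (3.2), $H=H_\infty(W)$. Theorem 2.1 shows that $H$ is a spline. □

The exponential convergence observed in [6] is therefore specific to splines among piecewise analytic targets. For any other such target the error has a positive floor, whatever the training algorithm.

### 3.3. Refinable functions

Refinable functions are a standard source of self-similar targets. Theorem 2.1 gives an analogue of the result of [12] for several arbitrary real dilations.

**Corollary 3.2.** *Let $\phi\in L^1(\mathbb R)$ have compact support and satisfy*

$$\phi(x)=\sum_{i=1}^rc_i\,\phi(a_ix+b_i)\quad\text{a.e.},\qquad|a_i|>1,$$

*with real $a_i,b_i,c_i$. If $\phi$ is real analytic outside a finite set, then it is piecewise polynomial.*

*Proof.* After an affine change of variable the support lies in $I$. Choose $N\ge1$ with $\sum|c_i||a_i|^{-N}<1$, and let $H$ be an $N$-fold primitive of $\phi$. Then $H(x)-\sum c_ia_i^{-N}H(a_ix+b_i)$ is a polynomial.

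Put $e_i(x)=\max(0,\min(a_ix+b_i,1))$. Since $H$ is polynomial on each component of $\mathbb R\setminus I$, the difference $H(a_ix+b_i)-H(e_i(x))$ is a spline on $I$. So $H$ satisfies (2.3) with $\beta_i=c_ia_i^{-N}$, and Theorem 2.1 applies. □

This covers the density of any absolutely continuous self-similar measure on the line, with no separation condition and with unequal contraction ratios.

## 4. Last remarks

Firstly, the implication 1 ⇒ 2 of Theorem 2.1 uses contraction only through uniqueness. In the linear case it is enough that the equation $G=\sum\beta_i\mathbf 1_{\{e_i'\ne0\}}G\circ e_i$ has no nonzero solution in $L^\infty(I)$. Since Proposition 2.1 is stated for systems, the proof also covers vector-valued $H$ whose components are all piecewise analytic.

Secondly, we have not decided whether Theorem 2.2 holds without the finite type condition. The proof of Theorem 2.1 cannot be used as it stands, because Proposition 2.1 is false for $C^\infty$ functions. A smooth step solves $f=0$ on one interval and $f=1$ on another, and neither (a) nor (b) holds for this system.

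Thirdly, the piecewise affine form of the equation is essential. For instance $H(x)=1/(2-x)$ solves the contractive equation $H=\frac12+\frac x2H$. Our results also give no lower bound for networks whose weights change from level to level, or whose recursive calls pass several real numbers.

Last, Lemma 2.2 is specific to one variable. In the plane, continuing the polar angle around the origin would identify $2\pi$ with $0$, so the polynomials would no longer embed in $\mathcal E$. We make no claim about the multivariate equation.
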